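\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}
\newtheorem{Example}[Definition]{Example}
\newenvironment{Proof}{\noindent\emph{Proof:}}{\hfill$\square$\smallskip}

\newcommand{\wcol}{w_{\mathrm{col}}}
\newcommand{\wrow}{w_{\mathrm{row}}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\Pblock}{P_{\mathrm{block}}}
\newcommand{\Pbit}{P_{\mathrm{bit}}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\operatorname{E}}

\begin{document}

\title{Redundant Checks Give Every LDPC Family of Polynomial Distance a Linear Programming Decoding Threshold}
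\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vontobel and Koetter showed that linear programming (LP) decoding has no threshold when all parity checks are heavy. We prove a converse that needs neither girth nor expansion. Every family of binary codes with bounded row and column weights and minimum distance $n^{\Omega(1)}$ has a block-error threshold under LP decoding on symmetric memoryless channels, once redundant checks are added. The added checks may be superpolynomially many, but below a possibly smaller constant noise level the decoder runs in polynomial time. Examples show that the assumptions on distance and column weight cannot be dropped, and that checks of weight $n^{\Omega(1)}$ can be indispensable. For the bit error rate, a family with bounded weights has an LP threshold with redundant checks if and only if it has a threshold under some decoder.
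\end{abstract}

\section{Introduction}

The first question about a family of codes under linear programming (LP) decoding~\cite{FWK} is whether it has a threshold at all. Vontobel and Koetter~\cite{VK} found a necessary condition. If all checks have weight $\wrow$, then LP decoding fails on the binary symmetric channel (BSC) at every cross-over probability above $1/\wrow$. So light checks are needed.

The known sufficient conditions ask for much more than light checks. Apart from special classes of codes for which the relaxation can be made exact~\cite{Kas}, they require a Tanner graph of logarithmic girth~\cite{KV,ADS,HE} or with strong expansion~\cite{FMSSW,DDKW,Vid}. Maximum-likelihood (ML) decoding needs neither: bounded check weight and logarithmic minimum distance suffice~\cite{DKP}.

We show that sparsity and distance also suffice for LP decoding, provided that redundant checks are allowed. Consider any low-density parity-check (LDPC) family, with column weights at most $\wcol$ and row weights at most $\wrow$, and put $\Delta=\wcol\wrow$. Let the channel be binary-input, output-symmetric and memoryless, with Bhattacharyya parameter $Z$. Our results are the following.

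\begin{itemize}
\item Suppose that the minimum distance is at least $n^a$, where $0<a\le1$. After adding redundant checks of weight at most $n^a$, the block error probability of LP decoding tends to zero whenever $Z\le(20\Delta)^{-24/a}$ (Cor.~\ref{cor:block}).

\item The resulting matrix may have superpolynomially many rows. Nevertheless, for $Z\le(20\Delta)^{-24\lceil\wcol/2\rceil/a}$, its linear program can be solved in polynomial time with probability tending to one (Th.~\ref{th:time}).

\item Without any assumption on the distance, a bit-error threshold exists under LP decoding with $O(n\log n)$ checks exactly when one exists under some decoder (Cor.~\ref{cor:bit}).

\item On a BSC with small cross-over probability $\varepsilon$, the first result uses distance and check weight $n^{O(1/\log(1/\varepsilon))}$. For $\wcol,\wrow\ge17$, both are necessary in general, up to the constant in the exponent (Ths.~\ref{th:distance} and~\ref{th:heavy}). The bound on the column weight cannot be dropped either (Th.~\ref{th:column}), although the column weight plays no role in the bound $1/\wrow$.
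\end{itemize}

Our noise levels are far smaller than those known for graphs of large girth. Their interest is that they hold for all Tanner graphs with the given degrees.

Redundant checks were proposed in~\cite{FWK} and are used in adaptive LP decoders~\cite{TS}. The closest analysis is that of Bazzi and Audah~\cite{BA}. Under a hypothesis that they call asymptotic strength, they proved that the checks of weight at most $k(n)$, for any $k(n)\to\infty$, give the same BSC threshold as all checks together. Th.~\ref{th:heavy} shows that this fails without their hypothesis, even for asymptotically good LDPC codes. Efficient minimum-weight decoding of general LDPC codes at low noise was recently obtained in~\cite{MW}. Our subject is the power of the fundamental polytope, which by Th.~\ref{th:distance} can fail where ML decoding succeeds.

The proof surrounds clusters of errors by disjoint moats. This idea comes from the primal-dual method for Steiner problems~\cite{GW}, and similar cluster growth drives union-find decoders~\cite{DN,DLB}. Each moat carries a redundant check that contains a single erroneous or unreliable position, like the checks in the primitive hyperflows of~\cite{BA}. The difficulty is that a growing cluster may swallow exponentially many other clusters. Lemma~\ref{lem:growth} controls this effect.

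Sec.~\ref{sec:lp} recalls LP decoding. Sec.~\ref{sec:moat} proves the existence of thresholds, and Sec.~\ref{sec:time} treats the running time. Sec.~\ref{sec:sharp} constructs the pseudo-codewords that show the limits of these results.

We end the introduction with our notation. A code of length $n$ has the set of positions $\cI=\{1,\dots,n\}$. For a real vector $f$ we write $f(S)=\sum_{i\in S}f_i$, and $|t|$ is the Hamming weight of a binary vector $t$. A parity-check matrix $\mH$ is \emph{$(\wcol,\wrow)$-limited} if its column weights are at most $\wcol$ and its row weights are at most $\wrow$. An \emph{LDPC family} is a sequence of codes given by such matrices, with fixed $\wcol\ge1$ and $\wrow\ge2$ and with $n\to\infty$.

Two positions are \emph{adjacent} if some row of $\mH$ contains both. Connected sets and distances between positions always refer to this graph, also after redundant rows have been added. The ball $B(i,t)$ of radius $t$ around $i$ has at most $\Delta^t$ elements. The \emph{moat} $\partial K$ of a set $K\subseteq\cI$ consists of the positions outside $K$ that are adjacent to $K$.

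\section{LP Decoding and Redundant Checks}
\label{sec:lp}

All channels are binary-input, output-symmetric and memoryless. Let $\gamma_i$ be the log-likelihood ratio (LLR) at position $i$. Each row of $\mH$ defines a single parity-check code of length $n$, and the fundamental polytope $\cP(\mH)\subseteq[0,1]^n$ is the intersection of the convex hulls of these codes. The LP decoder minimizes the \emph{cost} $\sum_i\gamma_i\omega_i$ over $\omega\in\cP(\mH)$. An infinite LLR fixes the corresponding coordinate.

Let $x$ be the transmitted codeword. We write $\Pblock$ for the probability that $x$ is not the unique minimizer. We write $\Pbit$ for the expectation of $\frac1n\max\|\hat\omega-x\|_1$, where the maximum runs over all minimizers $\hat\omega$. Rounding a minimizer gives a bit error rate of at most $2\Pbit$.

The reflection $\omega_i\mapsto|\omega_i-x_i|$ preserves $\cP(\mH)$ for every codeword $x$, so we assume that $x=0$~\cite{FWK}. The LLRs are then independent copies of a random variable $\Gamma$, and
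\[
Z=\E\bigl[e^{-\Gamma/2}\bigr].
\]
We exclude the trivial case $Z=0$.

\begin{Example}
The BSC with cross-over probability $\varepsilon\in(0,1/2)$ has $Z=2\sqrt{\varepsilon(1-\varepsilon)}$. The Gaussian channel with inputs $\pm1$ and noise variance $\sigma^2$ has $Z=e^{-1/(2\sigma^2)}$. \hfill$\square$
\end{Example}

The conic hull of $\cP(\mH)$ is the fundamental cone $\cK(\mH)$. It consists of the vectors $\omega\ge0$ with
\begin{equation}
\omega_i\le\omega(S\setminus\{i\})
\label{eq:cone}
\end{equation}
for the support $S$ of every row and every $i\in S$~\cite{FWK,VK}. If some vector in $\cK(\mH)$ has negative cost, a block error occurs.

\begin{Definition}
For an integer $r\ge1$, the rows of $\mH^{[r]}$ are all nonzero dual codewords whose support lies in some ball of radius $r$. \hfill$\square$
\end{Definition}

The matrix $\mH^{[r]}$ contains the nonzero rows of $\mH$ and defines the same code. It has at most $n2^{\Delta^r}$ rows, each of weight at most $\Delta^r$.

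\section{Moat-Based Bounds on the Threshold for Arbitrary LDPC Codes}
\label{sec:moat}

In this section and the next, $\mH$ is $(\wcol,\wrow)$-limited. We first show that a moat carries a parity check unless it encloses a codeword.

\begin{Definition}
A position $i$ is \emph{$r$-protected} if no codeword $x$ with $x_i=1$ is supported in $B(i,r-1)$. \hfill$\square$
\end{Definition}

If the minimum distance satisfies $\dmin>\Delta^{r-1}$, then every position is $r$-protected.

\begin{Lemma}
\label{lem:check}
Let $i$ be $r$-protected. There is a set $\cR_i$ of rows of $\mH$, all meeting $B(i,r-1)$, whose sum restricted to $B(i,r-1)$ is the unit vector at $i$. Moreover, if $i\in K\subseteq B(i,r-1)$, then
\[
\omega_i\le\omega(\partial K)\quad\text{for all }\omega\in\cP(\mH^{[r]}).
\]
\end{Lemma}

\begin{Proof}
Restrict $\mH$ to the columns in $B(i,r-1)$. The unit vector at $i$ is orthogonal to the kernel of this submatrix, so it lies in the row space. This gives $\cR_i$.

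Let $c$ be the sum of those rows in $\cR_i$ that meet $K$. The other rows vanish on $K$, so the support of $c$ meets $K$ exactly in $i$. This support is contained in $K\cup\partial K\subseteq B(i,r)$. Hence $c$ is a row of $\mH^{[r]}$, and~\eqref{eq:cone} gives the inequality.
\end{Proof}

We will use one moat for each unit by which an LLR falls short of a fixed level. The moats have to be disjoint, and the following process supplies them.

\begin{Definition}
\label{def:growth}
Let $\beta_1,\dots,\beta_n$ be non-negative integers. The \emph{growth process} maintains a set $S\subseteq\cI$ and a vector $\rho$ of residual demands. The connected components of $S$ are called \emph{clusters}. Each cluster $K$ has an age $a(K)$, and it is \emph{active} if $\rho(K)>0$.

Initially $S=\{i:\beta_i>0\}$, $\rho=\beta$, and all ages are zero. The following step is repeated while there is an active cluster.
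\begin{enumerate}
\item Choose an active cluster $K$ of smallest age, say $a$, and a position $i\in K$ with $\rho_i>0$.
\item Record the pair $(i,K)$ and decrease $\rho_i$ by one.
\item Add $\partial K$ to $S$. The cluster that now contains $K$ gets the age $a+1$. The remaining clusters keep their ages. \hfill$\square$
\end{enumerate}
\end{Definition}

\begin{Lemma}
\label{lem:growth}
The growth process has the following properties.
\begin{enumerate}
\item[(a)] Each position $i$ is the first entry of exactly $\beta_i$ records. The moats $\partial K$ of different records are disjoint.
\item[(b)] For every record $(i,K)$ and every $k\in K$, there is a connected set $T$ with $i,k\in T$ and $|T|<4\beta(T)$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
The count in (a) is clear. A moat is disjoint from $S$ before its step and contained in $S$ afterwards, so the moats are disjoint.

For (b), put $\phi(T)=4\beta(T)-|T|$. We prove the following invariant. For every current cluster $K$ and every nonempty $U\subseteq K$, there is a connected set $T$ with $U\subseteq T\subseteq K$ and
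\begin{equation}
\phi(T)\ge1+2\rho(K)+(2-|U|)\,a(K).
\label{eq:inv}
\end{equation}
Taking $U=\{i,k\}$ then gives (b). Note that~\eqref{eq:inv} stays true if $|U|$ is replaced by a larger number.

Initially we take $T=K$. Since $\beta(K)\ge|K|\ge1$, we have $\phi(K)\ge3\beta(K)\ge1+2\rho(K)$.

Consider a step that grows a cluster $K$ of age $a$. The new cluster is
\[
K'=K\cup\partial K\cup K_1\cup\dots\cup K_m,
\]
where $K_1,\dots,K_m$ are the other old clusters adjacent to $\partial K$. Below, $\rho$ denotes the residual demands before the step. The smallest age of an active cluster never decreases during the process. Hence $a(K_l)\le a+1$ for all $l$. Also $a(K_l)\ge a$ if $K_l$ is active.

Given a nonempty $U\subseteq K'$, put $U_0=U\cap(K\cup\partial K)$ and $U_l=U\cap K_l$. Let $\Lambda$ be the set of $l\ge1$ such that $U_l\ne\emptyset$ or $K_l$ is active. For each $l\in\Lambda$, choose adjacent positions $v_l\in\partial K$ and $u_l\in K_l$.

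The nonempty set $V=U_0\cup\{v_l:l\in\Lambda\}$ has at most $q=|U_0|+|\Lambda|$ elements. Replace each element of $V\cap\partial K$ by a neighbor in $K$, apply the invariant to $K$, and add $V\cap\partial K$ to the result. This gives a connected set $T_0$ with $V\subseteq T_0\subseteq K\cup\partial K$ and
\begin{align}
\phi(T_0)&\ge1+2\rho(K)+(2-q)a-q\nonumber\\
&=1+2(\rho(K)-1)+(2-q)(a+1).
\label{eq:T0}
\end{align}
For $l\in\Lambda$, the invariant gives a connected set $T_l\subseteq K_l$ that contains $U_l\cup\{u_l\}$ and satisfies
\begin{align}
\phi(T_l)&\ge1+2\rho(K_l)+(1-|U_l|)\,a(K_l)\nonumber\\
&\ge2\rho(K_l)+(1-|U_l|)(a+1).
\label{eq:Tl}
\end{align}
If $U_l\ne\emptyset$, the second inequality follows from $a(K_l)\le a+1$. If $U_l=\emptyset$, then $K_l$ is active and it follows from $a(K_l)\ge a$.

The sets $T_0$ and $T_l$, $l\in\Lambda$, are disjoint. Their union $T$ is connected and contains $U$. Adding~\eqref{eq:T0} and~\eqref{eq:Tl} gives
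\[
\phi(T)\ge1+2\rho'+(2-|U|)(a+1),
\]
where $\rho'=\rho(K)-1+\sum_{l\in\Lambda}\rho(K_l)$. Since $\Lambda$ includes all active $K_l$, the number $\rho'$ is the residual demand of $K'$ after the step. This proves the invariant.
\end{Proof}

So a cluster of large diameter, however many clusters it has absorbed, contains a large connected set of high average demand. At low noise such sets are unlikely. The parameter $\kappa$ in the next lemma will be needed in Sec.~\ref{sec:time}.

\begin{Lemma}
\label{lem:prob}
Let $\kappa,r\ge1$ be integers and let $Z\le(20\Delta)^{-24\kappa}$. Let $\cQ\subseteq[0,1]^n$ be a polytope containing $0$, and let $\cI'\subseteq\cI$. Suppose that
\begin{equation}
\omega_i\le\kappa\,\omega(\partial K)
\label{eq:moat}
\end{equation}
whenever $\omega\in\cQ$, $i\in\cI'$ and $i\in K\subseteq B(i,r-1)$. Then the minimizers $\hat\omega$ of the cost over $\cQ$ satisfy
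\[
\E\bigl[\max\|\hat\omega\|_1\bigr]\le|\cI\setminus\cI'|+nZ^{r/(48\kappa)}.
\]
If $\cI'=\cI$, then $0$ is the unique minimizer with probability at least $1-nZ^{r/(24\kappa)}$.
\end{Lemma}

\begin{Proof}
Put $p=Z^{1/3}$ and $G=2\ln(1/p)$. Let $b_i$ be the least non-negative integer with $\gamma_i\ge G(2-b_i)$. The $b_i$ are independent. For integers $t\ge1$, Markov's inequality gives
\begin{equation}
\Pr(b_i\ge t)=\Pr\bigl(\Gamma<G(3-t)\bigr)\le Zp^{t-3}=p^t.
\label{eq:tail}
\end{equation}

Let $A_i$ be the event that some connected set $T\ni i$ satisfies $r+1\le|T|<4\kappa\,b(T)$. Let $F$ consist of the positions outside $\cI'$ and the positions $i$ for which $A_i$ occurs.

Run the growth process with $\beta=\kappa b$. If $i\notin F$, then every record $(i,K)$ has $K\subseteq B(i,r-1)$, by Lemma~\ref{lem:growth}(b). Sum~\eqref{eq:moat} over the records with $i\notin F$ and use Lemma~\ref{lem:growth}(a). This gives $\sum_{i\notin F}b_i\omega_i\le\omega(\cI)$. Therefore, for all $\omega\in\cQ$,
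\begin{equation}
\frac1G\sum_i\gamma_i\omega_i\ge2\omega(\cI)-\sum_ib_i\omega_i\ge\omega(\cI)-b(F).
\label{eq:cost}
\end{equation}
A minimizer has cost at most zero, so $\|\hat\omega\|_1\le b(F)$.

It remains to bound $\Pr(A_i)$. By~\eqref{eq:tail}, we have $\E[(2p)^{-b_i}]\le\sum_{t\ge0}2^{-t}=2$. Thus a fixed set $T$ of size $\ell$ satisfies $4\kappa\,b(T)>\ell$ with probability at most $2^\ell(2p)^{\ell/(4\kappa)}$.

At most $(4\Delta)^\ell$ connected sets of size $\ell$ contain $i$. Indeed, there are at most $4^\ell$ rooted plane trees on $\ell$ vertices, and each has at most $\Delta^\ell$ embeddings with root $i$. Put $y=Z^{1/(24\kappa)}\le1/(20\Delta)$. Then
\[
8\Delta(2p)^{1/(4\kappa)}\le10\Delta y^2\le y/2,
\]
and hence $\Pr(A_i)\le\sum_{\ell>r}(y/2)^\ell\le y^r$.

If $\cI'=\cI$, then $F$ is empty with probability at least $1-ny^r$. This proves the second claim. For the first claim,~\eqref{eq:tail} and $p\le1/3$ give $\E[b_i]\le\E[b_i^2]\le1$. The Cauchy--Schwarz inequality then yields $\E[b(F)]\le|\cI\setminus\cI'|+ny^{r/2}$.
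\end{Proof}

\begin{Theorem}
\label{th:main}
Let $\mH$ be $(\wcol,\wrow)$-limited, let $r\ge1$, and let $Z\le(20\Delta)^{-24}$. Let $u$ be the fraction of positions that are not $r$-protected. Then LP decoding with $\mH^{[r]}$ has
\[
\Pbit\le u+Z^{r/48}.
\]
If $u=0$, and in particular if $\dmin>\Delta^{r-1}$, then
\[
\Pblock\le nZ^{r/24}.
\]
\end{Theorem}

\begin{Proof}
By Lemma~\ref{lem:check}, we can apply Lemma~\ref{lem:prob} with $\kappa=1$, with $\cQ=\cP(\mH^{[r]})$, and with $\cI'$ the set of $r$-protected positions.
\end{Proof}

\begin{Corollary}
\label{cor:block}
Let an LDPC family have $\dmin\ge n^a$, where $0<a\le1$. Then its codes have parity-check matrices with row weights at most $n^a$ such that $\Pblock\to0$ on every channel with
\[
Z\le(20\Delta)^{-24/a}.
\]
\end{Corollary}

\begin{Proof}
Take $r=\lfloor a\log_\Delta n\rfloor$, so that $\Delta^r\le n^a\le\dmin$. Then
\[
\Pblock\le n(20\Delta)^{-r/a}\le(20\Delta)^{1/a}\,n^{-\log_\Delta20},
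\]
which tends to zero.
\end{Proof}

\begin{Example}
Less distance is needed when balls grow slowly. Let the positions be distinct points of $\mathbb{Z}^\nu$, and let each check have bounded diameter. For $r=\lceil\log_\Delta n\rceil$, a ball of radius $r$ has $O(\log^\nu n)$ elements. So $\dmin/\log^\nu n\to\infty$ already gives $\Pblock\to0$ for $Z\le(20\Delta)^{-24}$. \hfill$\square$
\end{Example}

For the bit error rate we obtain a necessary and sufficient condition.

\begin{Corollary}
\label{cor:bit}
For an LDPC family, the following statements are equivalent.
\begin{enumerate}
\item[(i)] For every fixed $k$, the fraction of positions that lie in the support of a codeword of weight at most $k$ tends to zero.
\item[(ii)] There are parity-check matrices with $O(n\log n)$ rows for which LP decoding has $\Pbit\to0$ on every channel with $Z\le(20\Delta)^{-24}$.
\item[(iii)] On some BSC with $0<\varepsilon<1/2$, some decoder has a vanishing bit error rate for equiprobable codewords.
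\end{enumerate}
\end{Corollary}

\begin{Proof}
Assume (i). Let $r=r(n)\to\infty$ so slowly that $2^{\Delta^r}=O(\log n)$ and the fraction in (i) still vanishes for $k=\Delta^{r-1}$. Th.~\ref{th:main} gives (ii). Rounding shows that (ii) implies (iii).

Finally, let $i$ lie in the support of a codeword $c$ with $|c|\le k$. Even a decoder that is told the unordered pair $\{x,x+c\}$ errs on $x_i$ with probability at least $\varepsilon^k$. So (iii) implies (i).
\end{Proof}

\section{Cut-Based LP Decoding in Polynomial Time}
\label{sec:time}

The matrix in Cor.~\ref{cor:block} can be too large to write down. However, every check used in Lemma~\ref{lem:check} is the sum of a subset of one of the sets $\cR_i$. We now turn these subsets into cuts of a graph. Passing to a graph in order to separate parity inequalities is in the spirit of~\cite{CF}.

\begin{Definition}
\label{def:Q}
Let all positions be $r$-protected. For each $i$, form a multigraph whose vertices are the rows in $\cR_i$ and one further vertex $*$. For each position $k$, split the rows of $\cR_i$ that contain $k$ into pairs, with at most one row left over. Join the rows of each pair by an edge with label $k$. Join a leftover row to $*$ by an edge with label $k$.

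For an edge $e$ with label $k$, write $\omega_e=\omega_k$. For $A\subseteq\cR_i$, let $\delta(A)$ be the set of edges with exactly one end in $A$. Let $\cQ$ consist of the vectors $\omega\in\cP(\mH)$ that satisfy
\begin{equation}
\sum_{e\in F}(1-\omega_e)+\sum_{e\in\delta(A)\setminus F}\omega_e\ge1
\label{eq:cut}
\end{equation}
for all $i$, all $A\subseteq\cR_i$, and all $F\subseteq\delta(A)$ of odd size. \hfill$\square$
\end{Definition}

\begin{Theorem}
\label{th:time}
Let all positions be $r$-protected, and put $\kappa=\lceil\wcol/2\rceil$.
\begin{enumerate}
\item[(a)] We have $\cP(\mH^{[r]})\subseteq\cQ\subseteq\cP(\mH)$.
\item[(b)] A rational cost can be minimized over $\cQ$ in time polynomial in the encoding length of $\mH$ and of the cost. The polynomial does not depend on $r$, $\wcol$ or $\wrow$.
\item[(c)] Let $Z\le(20\Delta)^{-24\kappa}$. With probability at least $1-nZ^{r/(24\kappa)}$, the transmitted codeword is the unique minimizer over $\cQ$, and hence over $\cP(\mH^{[r]})$.
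\end{enumerate}
For a family with $\dmin\ge n^a$, $0<a\le1$, and $r=\lfloor a\log_\Delta n\rfloor$, the probability in (c) tends to one if $Z\le(20\Delta)^{-24\kappa/a}$.
\end{Theorem}

\begin{Proof}
(a) Let $c$ be the sum of the rows in $A\subseteq\cR_i$. Each row is incident with exactly one edge for each position that it contains. Hence every binary vector $x$ satisfies
\begin{equation}
\sum_{e\in\delta(A)}x_e\equiv c\cdot x\pmod2.
\label{eq:parity}
\end{equation}
So~\eqref{eq:cut} holds for all binary $x$ with $c\cdot x=0$, and therefore on their convex hull. The vector $c$ is supported in $B(i,r)$, so it is zero or a row of $\mH^{[r]}$. This proves (a).

(b) The sets $\cR_i$ are found by Gaussian elimination. In any multigraph with rational edge values in $[0,1]$, the left side of~\eqref{eq:cut} can be minimized over all cuts and all their odd subsets $F$ in polynomial time~\cite{PR,LRT}. The inequalities of $\cP(\mH)$ can be separated row by row~\cite{TS}.

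Thus $\cQ$ has a polynomial-time separation algorithm, and its inequalities have polynomial encoding length. By the equivalence of separation and optimization~\cite{GLS}, it admits linear optimization in polynomial time.

(c) Let $x$ be a codeword and put $X=\{e\in\delta(A):x_e=1\}$. By~\eqref{eq:parity}, $|X|$ is even. Reflection by $x$ replaces $F$ in~\eqref{eq:cut} by its symmetric difference with $X$, so it preserves $\cQ$. We may again assume that $0$ is sent.

Let $i\in K\subseteq B(i,r-1)$, and let $A$ be the set of rows in $\cR_i$ that meet $K$. For $k\in K$, all rows of $\cR_i$ containing $k$ lie in $A$, and their number is odd exactly when $k=i$. So $\delta(A)$ contains just one edge with a label in $K$, namely the edge $e_0$ with label $i$ that ends at $*$.

All other edges of $\delta(A)$ have labels in $\partial K$, and each label occurs at most $\kappa$ times. With $F=\{e_0\}$, inequality~\eqref{eq:cut} therefore implies~\eqref{eq:moat}. Lemma~\ref{lem:prob} gives (c). The last assertion follows as in Cor.~\ref{cor:block}.
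\end{Proof}

Real-valued LLRs may be rounded to the nearest integer first. On the event used in (c), inequality~\eqref{eq:cost} bounds the cost from below by $G\,\omega(\cI)$ with $G>1$, so rounding does not change the minimizer.

\section{Pseudo-Codeword-Based Limits on the Existence of Thresholds}
\label{sec:sharp}

In this section the channel is a BSC with fixed $\varepsilon\in(0,1/2)$. We scale the LLRs to $\pm1$ and put
\[
\eta(\varepsilon)=\frac1{5\log_2(1/\varepsilon)}<\frac15.
\]
Our codes are built from the following matrices.

\begin{Lemma}
\label{lem:matrix}
There are constants $\alpha>0$ and $D_0\ge16$ such that, for every $D\ge D_0$, there is a $(9,17)$-limited $D\times2D$ matrix $\mA_D$ whose first $D$ columns are linearly independent and which satisfies
\[
|\mA_Dt|\ge3|t|\quad\text{whenever }|t|\le\alpha D.
\]
\end{Lemma}

\begin{Proof}
We use a standard fact about random graphs~\cite{BM}. For some $\alpha>0$ and all large $D$, there is an $(8,16)$-regular bipartite multigraph with $2D$ left and $D$ right vertices in which any $k\le\alpha D$ left vertices have at least $6k$ neighbors. At least $4k$ of these neighbors receive exactly one of the $8k$ edges. So the adjacency matrix, reduced modulo $2$, satisfies the inequality with $4$ in place of $3$.

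For $k=1,\dots,D$ in turn, flip the entry $(k,k)$ if the leading $k\times k$ minor is zero. The cofactor of this entry is the previous leading minor, so all leading minors become $1$. At most one entry has changed in each row and each column.
\end{Proof}

Let $\mathcal{C}_D$ be the kernel of $\mA_D$. It has length $2D$, dimension $D$ and minimum distance greater than $\alpha D$. Its last $D$ positions form an information set.

From now on we view each position as a linear form on the code. The next lemma gives vectors that no redundant check can exclude.

\begin{Lemma}
\label{lem:closure}
Let $\lambda\in\mathbb{R}^n$ be non-negative. Let $\omega_i$ be the minimum of $\lambda(F)$ over all sets $F$ of positions whose sum equals position $i$ on the code. Then $\omega\le\lambda$, and $\omega$ lies in the fundamental cone of every parity-check matrix of the code.
\end{Lemma}

\begin{Proof}
The choice $F=\{i\}$ gives $\omega_i\le\lambda_i$. Let $S\ni i$ be the support of a dual codeword. The symmetric difference of the optimal sets for the positions in $S\setminus\{i\}$ is an admissible set for $i$. This gives~\eqref{eq:cone}.
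\end{Proof}

\begin{Definition}
To append a \emph{summing tree with $s$ copies} to $m\ge2$ positions, take a balanced binary tree with these positions as leaves. Each inner node is a new position, which a check of weight three sets equal to the sum of its children. Then append a chain of $s$ copies of the root, using checks of weight two.

The leaves, inner nodes and copies are called \emph{nodes}. Each node is the sum of a set of leaves, and the cardinality of this set is the \emph{size} of the node. \hfill$\square$
\end{Definition}

Appending a summing tree preserves the dimension and does not decrease the minimum distance. We first show that polynomial distance is needed.

\begin{Theorem}
\label{th:distance}
Let $1\le d(n)\le n^{1/5}$. There is a family of $(17,17)$-limited codes with rate at least $1/5$ and $\dmin\ge d(n)$ that has the following property. If $d(n)\le n^{\eta(\varepsilon)}$ for all large $n$, then $\Pblock\to1$ for every choice of parity-check matrices. For $d(n)=n^{o(1)}$, this applies to every $\varepsilon$.
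\end{Theorem}

\begin{Proof}
Put $D=\max\{D_0,\lceil d(n)/\alpha\rceil\}$. There are $2^D$ linear forms on $\mathcal{C}_D$. The number of sets of at most $D/5$ positions is at most $2^{2Dh(1/10)}<2^D$, where $h$ is the binary entropy function. So there is a form whose shortest expression as a sum of positions has $m>D/5$ terms. Also $m\le D$.

Append to these $m$ positions a summing tree with $s=\lceil\log_2D\rceil+10$ copies. The resulting block has length at most $4D$. Our code is the direct sum of $M=\lfloor n/(4D)\rfloor$ blocks, padded to length $n$ with positions fixed to zero. For large $n$ it has the stated parameters.

Fix a block. Let $\lambda$ be $1$ on its $2D$ original positions, the size on its other nodes, and $0$ outside the block. Take $\omega$ from Lemma~\ref{lem:closure}. Any admissible set $F$ for a copy yields an expression of our form by at most $\lambda(F)$ original positions of the block. Hence $\omega=m$ on each copy. The other entries of $\omega$ sum to at most
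\[
2D+m\lceil\log_2D\rceil<sm.
\]

So $\omega$ has negative cost whenever the channel flips all $s$ copies. These events are independent for different blocks, and thus $1-\Pblock\le\exp(-M\varepsilon^s)$. Finally, $M=\Omega(n^{4/5})$ and $\varepsilon^s\ge\varepsilon^{11}D^{-\log_2(1/\varepsilon)}=\Omega(n^{-1/5})$.
\end{Proof}

Each block above has relative distance at least $\alpha/4$. So if $d(n)/\log n\to\infty$, then ML decoding of this family has a vanishing block error probability for all $\varepsilon<\alpha/8$.

By~\cite{VK}, heavy checks alone give no threshold. The next theorem shows that they can nevertheless be indispensable.

\begin{Theorem}
\label{th:heavy}
There is a family of $(17,17)$-limited codes with rate tending to $1/2$ and $\dmin=\Omega(n)$ that has the following property. For every $\varepsilon$ and every choice of parity-check matrices with row weights at most $n^{\eta(\varepsilon)}$, we have $\Pblock\to1$.
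\end{Theorem}

\begin{Proof}
\emph{The code.} Start with $\mathcal{C}_N$, where $N$ is large. Let $D\ge D_0$ be a power of two. A \emph{gadget of order $D$} is attached to $2D$ positions of the information set of $\mathcal{C}_N$. We call them its \emph{ports} and write $u\in\mathbb{F}_2^{2D}$ for their values. The gadget has new positions $z,v\in\mathbb{F}_2^D$ and the $2D$ checks
\begin{equation}
u=\mA_D^{\mathsf T}z+(0,v).
\label{eq:gadget}
\end{equation}
It also has a summing tree on the positions $v$, with $s=\log_2D+3$ copies. We call the positions $z$ and the nodes \emph{internal}. The first $D$ columns of $\mA_D$ are independent, so~\eqref{eq:gadget} is a bijection between $(z,v)$ and $u$. Thus the ports determine the internal positions and are not constrained by them.

For each power of two $D$ with $D_0\le D\le N^{1/4}$, attach $M=\lfloor\sqrt N\rfloor$ gadgets of order $D$. All ports are taken to be distinct. This uses $O(N^{3/4})$ ports and adds $O(N^{3/4})$ positions. The code is $(17,17)$-limited. It has length $n=(2+o(1))N$, dimension $N$ and minimum distance greater than $\alpha N$.

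\emph{The choice of ports.} We claim that the ports can be chosen so that the following holds for every gadget and every integer $W\ge1$.
\begin{itemize}
\item[$(\star)$] If a sum of $k$ distinct ports of the gadget equals a sum of at most $W$ positions that are not internal to it, then $k\le6W$.
\end{itemize}
Choose the ports uniformly at random, and condition on the ports of all gadgets but one. The positions not internal to that gadget are now fixed linear forms on $\mathcal{C}_N$. There are at most $(n+1)^W\le N^{2W}$ sums of at most $W$ of them. Each sum equals the sum of a unique set of information positions.

At least $N/2$ information positions are still free. So a given set of size $k$ lies among the ports of our gadget with probability at most $(4D/N)^k\le N^{-2k/3}$. Hence $(\star)$ fails for a given gadget and a given $W$ with probability at most $N^{2W}N^{-4W}$. The sum over all $W$ and over at most $N$ gadgets is less than one. This proves the claim.

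\emph{The pseudo-codeword.} Let $\mH'$ be a parity-check matrix of the code with row weights at most $W=\lfloor n^{\eta(\varepsilon)}\rfloor$. Let $D$ be the least power of two with $D\ge\max\{D_0,6W/\alpha\}$. For large $N$ we have $D\le N^{1/4}$. Fix a gadget of order $D$. Let $\omega$ be $1$ on its positions $z$, the size on its nodes, and $0$ elsewhere. We show that $\omega\in\cK(\mH')$.

Let $c$ be a row of $\mH'$, and let $Y$ be the set of positions $z$ of our gadget that occur in $c$. Let $X$ be the symmetric difference of the leaf sets of its nodes that occur in $c$. The sum of the internal positions of $c$ equals $t\cdot u$ for a unique $t\in\mathbb{F}_2^{2D}$. By~\eqref{eq:gadget}, $Y$ is the support of $\mA_Dt$, and $X$ is the support of the second half of $t$.

Since $c$ is a dual codeword, $t\cdot u$ is also the sum of the remaining positions of $c$. By $(\star)$, we have $|t|\le6W\le\alpha D$. Therefore
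\[
|Y|\ge3|t|\ge|X|.
\]
If $Y$ is nonempty, then $t\ne0$ and $|Y|\ge3$, so~\eqref{eq:cone} holds at the positions in $Y$. Now consider a node in $c$. Each of its leaves lies in $X$ or in the leaf set of another node in $c$. So its size is at most $|Y|$ plus the sizes of the other nodes in $c$, which is~\eqref{eq:cone}. At all other positions $\omega$ is zero and~\eqref{eq:cone} is trivial.

If the channel flips all $s$ copies, then the cost of $\omega$ is at most $D+D(\log_2D+1)-sD<0$. Hence $1-\Pblock\le\exp(-M\varepsilon^s)$. Here $M=\Omega(n^{1/2})$ and $\varepsilon^s=\Omega(n^{-1/5})$.
\end{Proof}

By Cor.~\ref{cor:block}, this family has an LP decoding threshold with checks of weight at most $n^a$, for every fixed $a>0$. With checks of weight $n^{o(1)}$ it has none.

Finally, we turn to the column weight.

\begin{Theorem}
\label{th:column}
There is a family of codes with rate at least $1/3$ and $\dmin=n^{1-o(1)}$, defined by checks of weight at most $17$, such that $\Pblock\to1$ for every $\varepsilon$ and every choice of parity-check matrices.
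\end{Theorem}

\begin{Proof}
Regular graphs of arbitrarily large degree and girth exist~\cite{ES}. Taking disjoint copies, we obtain graphs with $N$ vertices, $L$ edges and girth $g$, where $g\to\infty$, $L/N\to\infty$ and $L=N^{1+o(1)}$.

Identify the vertices with the information set of $\mathcal{C}_N$. For each edge, append a position equal to the sum of its ends. Then take the direct sum with $\mathcal{C}_L$. The code has length $2N+3L$, dimension $N+L$ and minimum distance greater than $\alpha N$.

We adapt the two-level vector of~\cite{VK}. Let $\lambda$ be $1$ on the positions of $\mathcal{C}_N$ and on the flipped edges, $1/(g-1)$ on the other edges, and $0$ on $\mathcal{C}_L$. Take $\omega$ from Lemma~\ref{lem:closure}.

Let $F$ be an admissible set for a flipped edge $e$. We may discard its positions in $\mathcal{C}_L$. If $F$ has no position with $\lambda=1$, then it consists of unflipped edges. The vertices are independent linear forms, so all degrees in $F\cup\{e\}$ are even. This forces $|F|\ge g-1$. In either case $\lambda(F)\ge1$, and so $\omega_e=1$.

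The cost of $\omega$ is therefore at most $2N+L/(g-1)=o(L)$ minus the number of flipped edges. It is negative with probability tending to one.
\end{Proof}

Two questions remain open. We do not know whether the matrices in Cor.~\ref{cor:block} can always be chosen with polynomially many rows. Nor do we know the largest noise level for which Cor.~\ref{cor:bit} holds with given $\wcol$ and $\wrow$; we have made no attempt to optimize the exponent $24$.

\begin{thebibliography}{99}

\bibitem{FWK} J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{VK} P.~O. Vontobel and R.~Koetter, ``Bounds on the threshold of linear programming decoding,'' arXiv:cs/0602087, 2006.

\bibitem{Kas} N.~Kashyap, ``A decomposition theory for binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

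\bibitem{KV} R.~Koetter and P.~O. Vontobel, ``On the block error probability of LP decoding of LDPC codes,'' arXiv:cs/0602086, 2006.

\bibitem{ADS} S.~Arora, C.~Daskalakis, and D.~Steurer, ``Message passing algorithms and improved LP decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{HE} N.~Halabi and G.~Even, ``LP decoding of regular LDPC codes in memoryless channels,'' arXiv:1002.3117, 2010.

\bibitem{FMSSW} J.~Feldman, T.~Malkin, R.~A. Servedio, C.~Stein, and M.~J. Wainwright, ``LP decoding corrects a constant fraction of errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{DDKW} C.~Daskalakis, A.~G. Dimakis, R.~M. Karp, and M.~J. Wainwright, ``Probabilistic analysis of linear programming decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{Vid} M.~Viderman, ``LP decoding of expander codes: a simpler proof,'' arXiv:1206.2568, 2012.

\bibitem{DKP} I.~Dumer, A.~A. Kovalev, and L.~P. Pryadko, ``Thresholds for correcting errors, erasures, and faulty syndrome measurements in degenerate quantum codes,'' arXiv:1412.6172, 2014.

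\bibitem{TS} M.~H. Taghavi and P.~H. Siegel, ``Adaptive methods for linear programming decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{BA} L.~Bazzi and H.~Audah, ``Impact of redundant checks on the LP decoding thresholds of LDPC codes,'' arXiv:1411.7554, 2014.

\bibitem{MW} ``Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time,'' arXiv:2612.37329, 2026.

\bibitem{GW} M.~X. Goemans and D.~P. Williamson, ``A general approximation technique for constrained forest problems,'' \emph{SIAM J. Comput.}, vol.~24, 1995.

\bibitem{DN} N.~Delfosse and N.~H. Nickerson, ``Almost-linear time decoding algorithm for topological codes,'' \emph{Quantum}, vol.~5, 2021.

\bibitem{DLB} N.~Delfosse, V.~Londe, and M.~E. Beverland, ``Toward a union-find decoder for quantum LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

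\bibitem{CF} A.~Caprara and M.~Fischetti, ``$\{0,\frac12\}$-Chv\'atal--Gomory cuts,'' \emph{Math. Program.}, vol.~74, 1996.

\bibitem{PR} M.~W. Padberg and M.~R. Rao, ``Odd minimum cut-sets and $b$-matchings,'' \emph{Math. Oper. Res.}, vol.~7, 1982.

\bibitem{LRT} A.~N. Letchford, G.~Reinelt, and D.~O. Theis, ``Odd minimum cut sets and $b$-matchings revisited,'' \emph{SIAM J. Discrete Math.}, vol.~22, 2008.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{BM} D.~Burshtein and G.~Miller, ``Expander graph arguments for message-passing algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.

\bibitem{ES} P.~Erd\H{o}s and H.~Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe}, vol.~12, 1963.

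\end{thebibliography}

\end{document}
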